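\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\MI}{\mathsf{MI}}
\newcommand{\ts}{\theta^\ast}
\newcommand{\bt}{\overline\theta}
\newcommand{\hth}{\widehat\theta}
\newcommand{\tth}{\widetilde\theta}
\newcommand{\ct}{\check\theta}
\newcommand{\tc}{\theta^{\mathrm{csl}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Distributed Likelihood Inference with Full-Sample Contraction}
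\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We present a \emph{calibrated surrogate} for distributed estimation in parametric models. With $N=nk$ observations on $k$ machines, the surrogate likelihood of Jordan, Lee and Yang reduces the distance to the pooled estimator by a factor of order $n^{-1/2}$ per round. We obtain the factor $N^{-1/2}$ from the same messages, for all $n$ and $k$, by comparing the pooled gradient with its expectation under the model. One round is then efficient from any consistent initial estimator, however many machines there are. Under misspecification, a safeguarded version falls back to the earlier rate. Three matching lower bounds hold in dimension $d$. First, no one-round protocol with $o(d^2)$ bits per machine has a better worst-case contraction factor. Second, the local sample size needed for minimax optimality in regular models is of order $d$. Third, with $b$ bits per coordinate and $1\ll d\ll n$, the optimal relative efficiency tends to $1-4^{-b}$ in every regular model. One round attains this value, and interaction does not improve it.
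\end{abstract}

\section{Introduction}

How much can be learned from a single exchange of gradients? Suppose that $N=nk$ observations are divided evenly among $k$ machines, and that we wish to reproduce the minimizer $\hth$ of the pooled loss $\cL_N$. The communication-efficient surrogate likelihood (CSL) method of \citet{JLY}, which is closely related to the algorithm of \citet{SSZ}, broadcasts an initial estimate $\bt$ and collects the local gradients there. Whatever these gradients leave undetermined is filled in from the loss $\cL_1$ of the first machine. The main theorem of \citet[Theorem 3.1]{JLY} states that, with probability at least $1-Ckn^{-8}$, the resulting estimator obeys
\begin{equation}\label{EqnJLY}
\|\tc-\hth\|\le C\big(\|\bt-\hth\|+\|\hth-\ts\|+\|\nabla^2\cL_1(\ts)-\nabla^2\cL_N(\ts)\|\big)\,\|\bt-\hth\|.
\end{equation}
The middle term is of order $N^{-1/2}$. For a local initial estimate the other two are of order $n^{-1/2}$. The bound therefore certifies efficiency after $T$ rounds only if $k=o(n^T)$.

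A large literature has refined this guarantee. \citet{FGW} remove the need for a good initial point and add a proximal term to handle small $n$. Their contraction factor is of the order of the discrepancy between local and pooled Hessians, or its square for an iteration that takes two rounds. The quasi-Newton method of \citet{WHW} is efficient after $3T$ rounds if $Nd^{2T}(\log d)^{T+1}=o(n^{2T+2})$. Transmitting Hessians \citep{HH}, or taking a Fisher scoring step, removes the last term of \eqref{EqnJLY} but keeps the first. As with averaging \citep{ZDW}, each of these guarantees needs $n$ to grow as a power of $N$ when the number of rounds is fixed. For an unknown distribution over convex losses with Lipschitz gradients, \citet{SSG} prove that such a restriction is unavoidable in one shot.

In this paper we show that, in the parametric setting in which \eqref{EqnJLY} is stated, both dominant terms can be deleted without changing the messages. Our estimator $\tth$ satisfies
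\begin{equation}\label{EqnIntro}
\|\tth-\hth\|=O_p(N^{-1/2})\,\|\bt-\hth\|
\end{equation}
simultaneously for all $\bt$ in a fixed neighborhood of the truth $\ts$. The exceptional probability is $O(N^{-8})$, and there is no condition on $n$ or $k$. One round is thus efficient from any consistent $\bt$. From any point of the neighborhood two rounds are efficient, even if $n=1$.

We then let the dimension $d$ grow and establish three optimality results. The first shows that the contraction factor cannot be improved by any one-round protocol with $o(d^2)$ bits per machine. The second addresses the question, left open by \citet{JLY}, of a sharp lower bound on the local sample size. Over well-specified regular models the threshold is $n\asymp d$. Above it one round is minimax optimal for every $k$, and below it even constant accuracy can require exponentially many bits. The third result gives the exact asymptotic minimax risk with $b$ bits per coordinate.

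These gains have a price. The central machine must be able to compute expectations under the model, which in regression includes the law of the covariates, and regularity must hold near $\ts$ as well as at $\ts$. We show that some such knowledge is needed to beat $n^{-1/2}$ with the CSL messages. We also give a safeguard that retains the CSL rate when the model is wrong.

Our construction draws on several earlier ideas. Matching the score at a preliminary estimate to its model expectation is the efficient method of moments of \citet{GT}, a form of indirect inference \citep{GMR}. We do not claim that principle; our contribution is the contraction bound and the optimality theory. The closest distributed result is that of \citet{LI}, who also use the model at the center. Their KL-average of local estimates is exact for exponential families. For curved exponential families and fixed $k$, it has error of order $(nN)^{-1/2}$ relative to $\hth$, and they show that no function of the local estimates does better. From a local initial estimate, \eqref{EqnIntro} gives this order for general models and every $k$. Our lower bounds build on the hide-and-seek problem \citep{Shamir,Braverman} and the Fisher information method \citep{BHO}. The constant $1-4^{-b}$ is familiar from the Gaussian CEO problem \citep{Oohama}; what we add is its validity in all regular models, with no upper limit on $k$. Our quantizer combines binning \citep{WZ} with the Poisson codebooks of \citet{LA}.

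Section~\ref{SecBackground} sets up the problem and motivates the surrogate. Section~\ref{SecMain} states the results and Section~\ref{SecDisc} discusses their limits. The appendices contain the proofs.

\section{Background and problem formulation}\label{SecBackground}

We first fix the statistical and communication models, and then derive the calibrated surrogate.

\subsection{Parametric models and protocols}

Machine $j\in\{1,\dots,k\}$ stores $Z_j=(z_{1j},\dots,z_{nj})$. The $z_{ij}$ are independent draws from a member $\Pp_{\ts}$ of a known family $\{\Pp_\theta:\theta\in\Theta\subset\R^d\}$. The loss $\cL(\cdot\,;z)$ is twice continuously differentiable. We write $\cL_j=n^{-1}\sum_i\cL(\cdot\,;z_{ij})$ and $\cL_N=k^{-1}\sum_j\cL_j$, and we denote the population risk by $\cL^\ast$. Define
\[
g_\vartheta(z)=\nabla\cL(\vartheta;z),\qquad m_\vartheta(\theta)=\E_\theta\, g_\vartheta(Z),\qquad I(\theta)=\E_\theta\nabla^2\cL(\theta;Z).
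\]
By a \emph{likelihood model} we mean one in which $\cL(\theta;z)=-\log p_\theta(z)$ and the information identity $I(\theta)=\E_\theta[g_\theta g_\theta^T]$ holds. The symbol $\|\cdot\|$ stands for the Euclidean or operator norm, $\Bb(\theta,t)$ for a closed ball, and $U(t)$ for $\Bb(\ts,t)$. The Hellinger distance is $h(P,Q)=\|\sqrt p-\sqrt q\|_{L^2}$.

Machine 1 acts as the center. In a \emph{$B$-bit protocol}, its sample $Z_1$ and an independent random seed $\omega$ are known to everyone. The other machines write bits on a public board, at most $B\ge1$ each, in an order determined by the public information. The output $\ct$ is a function of the transcript $\Pi$, which consists of $\omega$, $Z_1$ and the bits. There is no limit on interaction. The protocol has \emph{one round} if the bits of machine $j$ depend only on $(Z_j,Z_1,\omega)$. Our own procedures broadcast nothing about $Z_1$ except $\bt$.

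\subsection{Calibrating the surrogate}

The CSL estimator minimizes
\begin{equation}\label{EqnCSL}
\cL_1(\theta)-\langle\theta,\nabla\cL_1(\bt)-\nabla\cL_N(\bt)\rangle .
\end{equation}
It extrapolates the gradient from $\bt$ to other points, using only $n$ observations to do so. We instead keep the evaluation point at $\bt$ and vary the distribution, asking which parameter would have produced the gradient that was received. This leads to the \emph{calibrated surrogate} and its minimizer,
\begin{equation}\label{EqnSurr}
\widetilde\cL(\theta)=\tfrac12\|m_{\bt}(\theta)-\nabla\cL_N(\bt)\|^2,\qquad \tth\in\argmin_{\theta\in V}\widetilde\cL(\theta),
\end{equation}
where $V$ is a ball of constant radius around $\bt$.

To see why $\tth$ is close to $\hth$, note that $g_{\hth}$ has mean zero under two distributions: the empirical distribution and $\Pp_{\hth}$. Subtracting it from $g_{\bt}$ gives the identity
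\begin{equation}\label{EqnKey}
m_{\bt}(\hth)-\nabla\cL_N(\bt)=\int_0^1\big\{\E_{\hth}\nabla^2\cL(\vartheta_s;Z)-\nabla^2\cL_N(\vartheta_s)\big\}\,ds\;(\bt-\hth),
\end{equation}
where $\vartheta_s=\hth+s(\bt-\hth)$. The two Hessians are evaluated at the same point, so no Taylor remainder arises. Each is within $O_p(N^{-1/2})$ of $\nabla^2\cL^\ast(\vartheta_s)$, so $n$ plays no role.

\paragraph{Example (Exponential families):}
If $\cL(\theta;z)=A(\theta)-\langle\theta,T(z)\rangle$, then $m_{\bt}(\theta)-\nabla\cL_N(\bt)=-\nabla\cL_N(\theta)$. The surrogate reproduces the pooled likelihood equation exactly.

\paragraph{Example (Logistic regression):}
With $\sigma$ the logistic function, $m_{\bt}(\theta)=\E[\{\sigma(X^T\bt)-\sigma(X^T\theta)\}X]$. For a standard Gaussian design, as in the experiments of \citet{JLY}, this reduces to one-dimensional integrals.

\paragraph{Example (Why the model is needed):}
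Let $z=(a,y)$, where $a\sim\cN(\alpha,1)$ and $y\sim\cN(r,1)$ are independent and $r>0$. Take $\cL(\theta;z)=a\theta^2/2-y\theta$ and $\bt=0$, and suppose that the center does not know whether $\alpha=1$ or $\alpha=1+n^{-1/2}$. The gradients at $0$ carry no information about $\alpha$, so the two laws of the center's information are within $1/2$ in total variation. The two values of $\ts=r/\alpha$ differ by at least $r/(2\sqrt n)$, and $\hth\to\ts$ as $k\to\infty$. Hence no model-free rule based on these messages has a contraction factor $o(n^{-1/2})$.

\section{Main results and their consequences}\label{SecMain}

We begin with the contraction bound. We then show that its factor is optimal, determine the necessary local sample size, and compute the risk under a bit budget.

\subsection{Calibrated $M$-estimators}

The following conditions refer to a convex set $U\subset\Theta$ and a constant $K\ge1$. They are required for all $\theta,\theta',\vartheta,\vartheta'\in U$ and all unit vectors $u,v$. The first says that each parameter is a nondegenerate local minimizer of its own risk.

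\paragraph{Assumption MA (Local convexity):}
$\E_\theta\, g_\theta(Z)=0$ and $I(\theta)\succeq K^{-1}I_d$.

\medskip
The second involves only one-dimensional projections, so that $K$ need not grow with $d$.

\paragraph{Assumption MB (Smoothness):}
\begin{gather*}
\E_\theta\langle u,g_\vartheta(Z)\rangle^4\le K^4,\qquad \E_\theta\langle u,\nabla^2\cL(\vartheta;Z)v\rangle^2\le K^2,\\
\|\E_\theta[\nabla^2\cL(\vartheta;Z)-\nabla^2\cL(\vartheta';Z)]\|\le K\|\vartheta-\vartheta'\|.
\end{gather*}

\paragraph{Assumption MC (Continuity of the model):}
$h(\Pp_\theta,\Pp_{\theta'})\le K\|\theta-\theta'\|$.

\medskip
For tail bounds we also use the moment condition of \citet{JLY}.

\paragraph{Assumption PD (Moments):}
Under the sampling distribution, $\|g_\vartheta(Z)\|$ and $\|\nabla^2\cL(\vartheta;Z)-\nabla^2\cL^\ast(\vartheta)\|$ have bounded sixteenth moments for $\vartheta\in U$. The map $\nabla^2\cL(\cdot\,;z)$ is $M(z)$-Lipschitz on $U$, with $\E M^{16}(Z)<\infty$.

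\medskip
Assumptions PA, PB and PD of \citet{JLY} imply MA and MB on a ball around $\ts$, provided that they hold with common constants when any nearby parameter is the truth. For a negative log-likelihood, MC follows from MB by integrating $\nabla\sqrt{p_\theta}=-\frac12g_\theta\sqrt{p_\theta}$ along a segment.

Until further notice, MA--MC hold on $U=U(\rho)$. Set
\[
\rho_0=\min\Big\{\frac\rho4,\frac1{64K^3}\Big\},\qquad \gamma_0=\frac{\rho_0}{8K},\qquad V=\Bb(\bt,3\rho_0).
\]
Let $\hth$ minimize $\cL_N$ over $U(4\rho_0)$. For convex losses this is the global minimizer on the event considered below. In general the two agree with probability tending to one whenever the global minimizer is consistent. Finally, define
\[
\Gamma_N=\|\nabla\cL_N(\ts)\|+\sup_{\vartheta\in U(4\rho_0)}\|\nabla^2\cL_N(\vartheta)-\E_{\ts}\nabla^2\cL(\vartheta;Z)\|,
\]
which does not depend on how the data are divided. Constants $c,C$ depend only on $(K,\rho)$. A constant $C'$ may also depend on $d$ and the bounds in PD. No constant depends on $n$ or $k$.

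\begin{theorem}\label{ThmMain}
Suppose that MA--MC hold. On the event $\{\Gamma_N\le\gamma_0\}$, for every $\bt\in U(\rho_0)$, every minimizer $\tth$ in \eqref{EqnSurr} lies in $U(\rho_0)$ and satisfies
\begin{equation}\label{EqnMain}
\|\tth-\hth\|\le16K^4\,\Gamma_N\,\|\bt-\hth\|.
\end{equation}
If PD also holds, then $\E[\Gamma_N^{16}]\le C'N^{-8}$, and the event has probability at least $1-C'N^{-8}$.
\end{theorem}

\paragraph{Iterative calibration:}
Because the event does not involve $\bt$, the initial estimator may depend on the data in any way, and the procedure may be repeated on the same sample. Starting from $\theta^{(0)}=\bt$, round $t$ has three steps:
\begin{enumerate}
\item The center broadcasts $\theta^{(t-1)}$.
\item Machine $j$ returns $\nabla\cL_j(\theta^{(t-1)})$.
\item The center computes $\theta^{(t)}$ from \eqref{EqnSurr}, with $\theta^{(t-1)}$ in place of $\bt$.
\end{enumerate}

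\begin{corollary}\label{CorAsym}
Fix a model satisfying MA--MC and PD. Let $N\to\infty$ with $n$ and $k$ arbitrary, and suppose that $\Pp(\bt\in U(\rho_0))\to1$. Then for each fixed $T\geq1$,
\[
\|\theta^{(T)}-\hth\|=O_p(N^{-T/2})\,\|\bt-\hth\|.
\]
If $T\ge2$, or if $T=1$ and $\bt$ is consistent, then $\sqrt N(\theta^{(T)}-\ts)\to\cN(0,\Sigma)$ in distribution, where $\Sigma=I(\ts)^{-1}\E[g_{\ts}g_{\ts}^T]I(\ts)^{-1}$.
\end{corollary}

Starting from a local estimate, the one-round condition $k=o(n)$ given by \eqref{EqnJLY} is thus replaced by $n\to\infty$, at any speed.

\paragraph{Protection against misspecification:}
Let $\tc$ minimize \eqref{EqnCSL} over $V$. Given $1\le\lambda\le\sqrt n$, let $\theta^\dagger$ be the projection of $\tth$ onto the ball $\Bb(\tc,\lambda n^{-1/2}\|\nabla\cL_N(\bt)\|)$. This requires no further communication.

\begin{theorem}\label{ThmSafe}
Let the data be i.i.d.\ from an arbitrary distribution $P$ whose risk $\cL^\ast$ is minimized at $\ts$. Suppose that $P$ satisfies PD, that $K^{-1}I_d\preceq\nabla^2\cL^\ast\preceq KI_d$ on $U(4\rho_0)$, and that the working model satisfies MA--MC. Then, with probability at least $1-C'\lambda^{-16}$, for all $\bt\in U(\rho_0)$,
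\[
\|\theta^\dagger-\hth\|\le C\min\{\Gamma_N,\ \lambda n^{-1/2}\}\,\|\bt-\hth\|.
\]
Moreover $\Gamma_N\le\delta+O_p(N^{-1/2})$, where $\delta=\sup_{\vartheta\in U(4\rho_0)}\|(\E_P-\E_{\ts})\nabla^2\cL(\vartheta;Z)\|$.
\end{theorem}

The factor $N^{-1/2}$ therefore needs only the expected Hessian to be modeled correctly. In logistic regression the Hessian does not involve the response. If the covariate law is right, then $\delta=0$ whatever the true regression function is.

\subsection{Optimality of the contraction factor}

We now ask whether different messages could do better. From here on we keep track of the dimension, and we add a global condition.

\paragraph{Assumption MD (Identifiability):}
$h(\Pp_\theta,\Pp_{\theta'})\ge K^{-1}\|\theta-\theta'\|$.

\medskip
Let $\fM_d(K)$ be the class of likelihood models that satisfy MA--MD on $\Theta=\Bb(0,2)\subset\R^d$. In this class we take $\|\ts\|\le1$ and $\rho=1$.

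\begin{theorem}\label{ThmSharp}
There are universal constants $K,c,C$ such that, for each even $d$, some model in $\fM_d(K)$ has the following property. Let $\hth$ be the maximum likelihood estimator, and let $\bt=0$, $k\ge2$ and $C\sqrt{d/N}\le r\le\min\{\rho_0,\sqrt{d/n}\}$. Then every one-round protocol $\ct$ with $B\le cd^2$ satisfies
\[
\sup_{\|\ts\|\le r}\E\|\ct-\hth\|^2\ge c\,\frac dN\,r^2,\qquad\text{whereas}\qquad\sup_{\|\ts\|\le r}\E\|\tth-\hth\|^2\le C\,\frac dN\,r^2.
\]
\end{theorem}

To improve the order of the contraction factor, a machine must therefore send on the order of one bit for each entry of its Hessian.

\subsection{The local sample size in growing dimension}

The next bound makes no use of PD or of concentration of empirical Hessians.

\begin{theorem}\label{ThmRisk}
Suppose that MA--MC hold and that $\bt$ is nonrandom, with $\|\bt-\ts\|\le r\le\rho_0$. Then for all $n$, $k$ and $d$,
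\[
\E\big\|\tth-\ts+I(\ts)^{-1}\nabla\cL_N(\ts)\big\|^2\le C\Big(r^2+\frac dN\Big)\frac dN .
\]
The bound remains true if each coordinate of each local gradient is clipped to $[-N^2,N^2]$ and rounded to a multiple of $N^{-2}$, so that a machine sends $O(d\log N)$ bits.
\end{theorem}

The local sample size is thus needed only to find $\bt$. The following theorem shows how large it must be.

\begin{theorem}\label{ThmLocal}
\begin{enumerate}
\item[(a)] Consider any model in $\fM_d(K)$, any $k\ge2$, and any $r$ with $C\sqrt{d/n}\le r\le\rho_0$. There is an estimator $\bt$ based on $Z_1$ such that the event $\mathcal E=\{\|\bt-\ts\|\le r\}$ has probability at least $1-e^{-cnr^2}$. One round of calibration with the gradients of machines $2,\dots,k$ gives
\[
\E\big[\|\tth-\ts\|^2\mid\mathcal E\big]\le(1+Cr)\,\frac{\tr I(\ts)^{-1}}{N-n}.
\]
\item[(b)] There is a universal $K$ such that, for every $d$, some model in $\fM_d(K)$ has the following property. If $n\le d/10$ and $kB\le e^{d/10}$, then every $B$-bit protocol satisfies
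\[
\inf_{\|\ts\|\le1}\Pp_{\ts}\big(\|\ct-\ts\|<1/4\big)\le2e^{-d/10}.
\]
\end{enumerate}
\end{theorem}

Part (a) gives the pooled rate $d/N$ as soon as $n\ge Cd$. It gives the Cram\'er--Rao constant when $n/d$ and $k$ tend to infinity, at any relative speed. In part (b), $N$ may be exponentially large in $d$, in which case the pooled sample determines $\ts$ to exponential accuracy. Yet no amount of interaction helps within the bit budget. The model in (b) has a nonconvex loss, and its difficulty lies entirely in finding an initial estimate.

\subsection{Exact efficiency under a bit budget}

Calibration also removes the bias caused by coarse quantization, which would otherwise dominate for large $k$. This lets us drop the factor $\log N$ from the message length and identify the optimal constant.

\begin{theorem}\label{ThmBits}
Fix $K,\rho,\kappa,b>0$. Consider any sequence of likelihood models satisfying MA--MC on balls $\Bb(\bt,\rho)$ with known centers. Suppose that $d\to\infty$, $n/d\to\infty$ and $k\to\infty$, and put $r=\kappa\sqrt{d/n}$. Then
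\[
\inf_{\ct}\ \sup_{\theta\in\Bb(\bt,r)}\frac Nd\,\E_\theta\|I(\theta)^{1/2}(\ct-\theta)\|^2\longrightarrow\frac1{1-4^{-b}},
\]
where the infimum is over all $\lfloor bd\rfloor$-bit protocols. The limit is attained by one-round protocols in which each message encodes $\nabla\cL_j(\bt)$.
\end{theorem}

The radius $r$ is of the order supplied by Theorem~\ref{ThmLocal}(a). One bit per coordinate gives relative efficiency $3/4$, and four bits give more than $0.99$.

\section{Discussion}\label{SecDisc}

We have shown that the gradients exchanged by CSL support a contraction factor governed by the total sample size. This factor is optimal in the worst case. In a well-specified regular model, the local sample must be large compared with the dimension, but it need not be large compared with the number of machines.

Several questions remain. When the model has an unknown infinite-dimensional component, such as an arbitrary covariate law, Theorem~\ref{ThmSafe} improves on CSL only if the expected Hessian can be modeled to accuracy better than $n^{-1/2}$. The initial estimator of Theorem~\ref{ThmLocal} and the quantizer of Theorem~\ref{ThmBits} use exhaustive search, and practical versions would be useful. We have also not treated the sparse and Bayesian problems studied by \citet{JLY}.

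\appendix

\section{Proofs of main results}

We use two elementary facts throughout. Writing $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$ and applying Cauchy--Schwarz gives
\begin{equation}\label{EqnHell}
|\E_Pf-\E_Qf|\le h(P,Q)\big(\|f\|_{L^2(P)}+\|f\|_{L^2(Q)}\big).
\end{equation}
If $x$ minimizes a $\mu$-strongly convex function $f$ over a convex set containing $y$, then
\begin{equation}\label{EqnSC}
\|x-y\|\le\|\nabla f(y)\|/\mu .
\end{equation}

\subsection{Proof of Theorem~\ref{ThmMain} and Corollary~\ref{CorAsym}}

We need two auxiliary results. The first, proved in Appendix~\ref{AppMean}, shows that the mean map is nearly linear.

\begin{lemma}\label{LemMean}
Under MA--MC, the following hold for points of $U$ and unit vectors $u$.
\begin{enumerate}
\item[(i)] $\|(\E_\theta-\E_{\theta'})\nabla^2\cL(\vartheta;Z)\|\le2K^2\|\theta-\theta'\|$ and $\|I(\theta)-I(\theta')\|\le3K^2\|\theta-\theta'\|$.
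\item[(ii)] $\E_\theta\langle u,g_\vartheta-g_{\vartheta'}\rangle^2\le K^2\|\vartheta-\vartheta'\|^2$.
\item[(iii)] If $\vartheta,\theta,\theta'$ are within distance $t$ of $\theta^\circ$, then
\[
\|m_\vartheta(\theta)-m_\vartheta(\theta')+I(\theta^\circ)(\theta-\theta')\|\le8K^2t\,\|\theta-\theta'\|.
\]
\end{enumerate}
\end{lemma}

The second, proved in Appendix~\ref{AppMom}, controls the empirical derivatives.

\begin{lemma}\label{LemMom}
Suppose that PD holds on $U(\rho)$ and $\nabla\cL^\ast(\ts)=0$. If $\cL_{(q)}$ is the average of $q$ i.i.d.\ losses, then
\[
\E\Big[\Big(\|\nabla\cL_{(q)}(\ts)\|+\sup_{U(\rho)}\|\nabla^2\cL_{(q)}-\nabla^2\cL^\ast\|\Big)^{16}\Big]\le C'q^{-8}.
\]
\end{lemma}

Fix $\bt\in U(\rho_0)$ and write $m=m_{\bt}$. Then $U(2\rho_0)\subset V\subset U(4\rho_0)$. Lemma~\ref{LemMean}(iii) with $\theta^\circ=\ts$ and $t=4\rho_0$ gives
\begin{equation}\label{EqnLin}
\|m(\theta)-m(\theta')+I(\ts)(\theta-\theta')\|\le\|\theta-\theta'\|/(2K)\qquad(\theta,\theta'\in V).
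\end{equation}
Hence $m$ is continuous on $V$, so that $\tth$ exists, and $\|m(\theta)-m(\theta')\|\ge\|\theta-\theta'\|/(2K)$. Since $\tth$ has the smallest residual in $V$,
\begin{equation}\label{EqnRes}
\|\tth-\theta\|\le2K\|m(\tth)-m(\theta)\|\le4K\|m(\theta)-\nabla\cL_N(\bt)\|\qquad(\theta\in V).
\end{equation}

Now suppose that $\Gamma_N\le\gamma_0$. On $U(4\rho_0)$, the eigenvalues of $\nabla^2\cL_N$ are at least $K^{-1}-4K\rho_0-\gamma_0\ge(2K)^{-1}$. By \eqref{EqnSC},
\begin{equation}\label{EqnMLE}
\|\hth-\ts\|\le2K\|\nabla\cL_N(\ts)\|\le\rho_0/4,\qquad\text{and therefore}\qquad\nabla\cL_N(\hth)=0.
\end{equation}
Also $\E_{\hth}\,g_{\hth}=0$ by MA. Thus
\[
m(\hth)-\nabla\cL_N(\bt)=\E_{\hth}[g_{\bt}-g_{\hth}]-\{\nabla\cL_N(\bt)-\nabla\cL_N(\hth)\},
\]
and Fubini's theorem gives \eqref{EqnKey}. Add and subtract $\E_{\ts}\nabla^2\cL(\vartheta_s;Z)$ in the integrand. By Lemma~\ref{LemMean}(i) and \eqref{EqnMLE}, the integrand has norm at most
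\[
2K^2\|\hth-\ts\|+\sup_{\vartheta\in U(4\rho_0)}\|\nabla^2\cL_N(\vartheta)-\E_{\ts}\nabla^2\cL(\vartheta;Z)\|\le4K^3\Gamma_N .
\]
Taking $\theta=\hth$ in \eqref{EqnRes} proves \eqref{EqnMain}. Note that the condition $\Gamma_N\le\gamma_0$ entered only through \eqref{EqnMLE}.

Since $16K^4\gamma_0\le1/32$ and $\|\bt-\hth\|\le5\rho_0/4$, we get $\|\tth-\ts\|\le5\rho_0/128+\rho_0/4\le\rho_0$. The last assertion of the theorem follows from Lemma~\ref{LemMom} and Markov's inequality.

For the corollary, induction gives $\|\theta^{(T)}-\hth\|\le(16K^4\Gamma_N)^T\|\bt-\hth\|$ whenever $\Gamma_N\le\gamma_0$ and $\bt\in U(\rho_0)$. In both of the stated cases this is $o_p(N^{-1/2})$. Finally, $0=\nabla\cL_N(\ts)+\{I(\ts)+o_p(1)\}(\hth-\ts)$ with probability tending to one, so that $\sqrt N(\hth-\ts)\to\cN(0,\Sigma)$. \qed

\subsection{Proof of Theorem~\ref{ThmSafe}}

Let $D_1$ and $D_N$ be the suprema over $U(4\rho_0)$ of $\|\nabla^2\cL_1-\nabla^2\cL^\ast\|$ and $\|\nabla^2\cL_N-\nabla^2\cL^\ast\|$. By Lemma~\ref{LemMom}, with probability at least $1-C'\lambda^{-16}$,
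\[
D_1+D_N+\|\nabla\cL_N(\ts)\|\le\gamma_0\lambda n^{-1/2}\le\gamma_0 .
\]
On this event, both empirical Hessians have eigenvalues in $[(2K)^{-1},2K]$ throughout $U(4\rho_0)$. Hence \eqref{EqnMLE} holds, and with it \eqref{EqnMain}. Moreover, $\|\nabla\cL_N(\bt)\|$ and $\|\bt-\hth\|$ agree up to a factor $2K$.

The gradient of \eqref{EqnCSL} at $\hth$ equals $\nabla(\cL_1-\cL_N)(\hth)-\nabla(\cL_1-\cL_N)(\bt)$. By \eqref{EqnSC},
\[
\|\tc-\hth\|\le2K(D_1+D_N)\|\bt-\hth\|\le4K^2\gamma_0\,\lambda n^{-1/2}\|\nabla\cL_N(\bt)\|.
\]
Since $4K^2\gamma_0\le1$, the ball onto which we project contains $\hth$. Thus $\|\theta^\dagger-\hth\|$ is at most $\|\tth-\hth\|$. It is also at most the diameter of the ball, which is bounded by $4K\lambda n^{-1/2}\|\bt-\hth\|$. The final claim follows from $\Gamma_N\le\delta+D_N+\|\nabla\cL_N(\ts)\|$. \qed

\subsection{Proof of Theorem~\ref{ThmSharp}}

The lower bounds use two further lemmas, proved in Appendices~\ref{AppGauss} and~\ref{AppProt}. We write $\MI$ for mutual information in nats.

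\begin{lemma}\label{LemGauss}
Let $\Phi:\Bb(0,2)\to\R^D$ be smooth, with its first three derivatives bounded by $\kappa$ as multilinear maps. Suppose that $\|\Phi(\theta)-\Phi(\theta')\|\ge\|\theta-\theta'\|/\kappa$. Then the model $\cN(\Phi(\theta),I_D)$ belongs to $\fM_d(K)$, where $K$ depends only on $\kappa$.
\end{lemma}

\begin{lemma}\label{LemProt}
Run a $B$-bit protocol on independent inputs $Z_1,\dots,Z_k$. Then the inputs are conditionally independent given $\Pi$, and $\MI(Z_j;\Pi)\le B\log2$ for $j\ge2$. Moreover, whenever $G\sim\cN(0,I_q)$ and $\MI(G;Y)\le B\log2$,
\begin{equation}\label{EqnRD}
\E\|\E[G\mid Y]\|^2\le q(1-4^{-B/q})\le2B\log2 .
\end{equation}
\end{lemma}

Let $p=d/2$, $\theta=(\alpha,\beta)\in\R^p\times\R^p$ and $\Phi(\theta)=(\alpha,\beta,\alpha\beta^T)$. An observation is $(X,X',Y)\sim\cN(\Phi(\theta),I)$, where $Y$ is a $p\times p$ matrix. Lemma~\ref{LemGauss} applies with a universal $\kappa$. Write $\ts=(\alpha,\beta)$, let bars denote pooled means, and put
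\[
\zeta=\|\overline X-\alpha\|+\|\overline{X'}-\beta\|+\|\overline Y-\alpha\beta^T\|.
\]
The last norm is the operator norm, so standard Gaussian bounds give $\E\zeta^4\le C(d/N)^2$.

Let $\Delta=\Phi(\hth)-\Phi(\ts)$. By the definition of $\hth$, the quantity $\|\Delta\|^2/2$ is at most the inner product of $\Delta$ with the mean noise. The matrix block of $\Delta$ has rank at most two, so this inner product is at most $\sqrt2\,\zeta\|\Delta\|$. Hence
\begin{equation}\label{EqnZeta}
\|\hth-\ts\|\le\|\Delta\|\le3\zeta .
\end{equation}

\paragraph{Upper bound.}
Differentiating the loss gives $\Gamma_N\le C\zeta$ and $\|m_0(\ts)-\nabla\cL_N(0)\|\le\zeta$. If $\zeta$ is below a small constant, Theorem~\ref{ThmMain} and \eqref{EqnZeta} give $\|\tth-\hth\|\le C\zeta(r+\zeta)$. Otherwise \eqref{EqnRes} and \eqref{EqnZeta} give $\|\tth-\hth\|\le C\zeta\le C\zeta^2$. Squaring and taking expectations proves the upper bound.

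\paragraph{Lower bound.}
Take $\alpha=0$ and $\beta=r\sigma/\sqrt p$, with $\sigma$ uniform on $\{-1,1\}^p$. If $\zeta<1/3$, then $\hth$ is interior to $\Theta$, and the likelihood equation for $\alpha$ reads $(1+\|\widehat\beta\|^2)\widehat\alpha=\overline X+\overline Y\widehat\beta$. Together with \eqref{EqnZeta}, this gives
\begin{equation}\label{EqnExpand}
\|(1+r^2)\widehat\alpha-\overline X-\overline Y\beta\|\le C\zeta^2 .
\end{equation}
If $\zeta\ge1/3$, the same bound follows directly from \eqref{EqnZeta}. It remains to show that $\overline Y\beta$ is hard to predict.

For $j\ge2$, let $\Pi_j$ be the message of machine $j$. Let $\cF_j$ be generated by $\omega$, $Z_1$, and the observations $X,X'$ on machine $j$. Let $\cG$ be generated by $\beta$ and all the $\cF_j$ and $\Pi_j$. Put $W_j=n^{-1/2}\sum_iY_{ij}$, so that $\overline Y=(k\sqrt n)^{-1}\sum_{j=1}^kW_j$.

Since $\alpha=0$, the $Y_{ij}$ with $j\ge2$ are standard Gaussian and independent of $\beta$ and of $\cF_2,\dots,\cF_k$. Given the latter, the pairs $(W_j,\Pi_j)$ are independent, and the law of the $j$th pair depends only on $\cF_j$. Put $\widehat W_j=\E[W_j\mid\cF_j,\Pi_j]$ and $D_j=W_j-\widehat W_j$. It follows that the $D_j$ are independent and centered given $\cG$, and that $D_j$ is independent of $\beta$ given $\cF_j$. Every $\cG$-measurable vector $A$ therefore satisfies
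\begin{equation}\label{EqnPred}
\E\|A-\overline Y\beta\|^2\ge\frac1{k^2n}\sum_{j\ge2}\E\|D_j\beta\|^2 .
\end{equation}

Given $\cF_j$, the signs $\sigma_i$ are independent, with variances $v_i\le1$. Each sign has been observed in Gaussian noise at total signal-to-noise ratio $2nr^2/p\le4$. Hence $\E v_i\ge c_0$ for a universal $c_0>0$. We have $\E[\beta\beta^T\mid\cF_j]\succeq(r^2/p)\,\mathrm{diag}(v_i)$, and \eqref{EqnRD} gives $\E\|\widehat W_j\|_F^2\le2B\log2$. Writing $e_i$ for the coordinate vectors, we obtain
\[
\E\|D_j\beta\|^2\ge\frac{r^2}p\,\E\sum_{i=1}^pv_i\big(p-\E[\|\widehat W_je_i\|^2\mid\cF_j]\big)\ge\frac{r^2}p\,(c_0p^2-2B\log2).
\]
For $B\le c_0p^2/4$, the right side of \eqref{EqnPred} is thus at least $c_0r^2d/(8N)$. Take $A=(1+r^2)\check\alpha-\overline X$, where $\check\alpha$ is the first block of $\ct$. By \eqref{EqnExpand},
\[
2\big(\E\|\ct-\hth\|^2\big)^{1/2}\ge r\sqrt{c_0d/(8N)}-Cd/N .
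\]
The last term is absorbed once $r$ exceeds a large multiple of $\sqrt{d/N}$. \qed

\subsection{Proof of Theorem~\ref{ThmRisk}}

Write $m=m_{\bt}$ and $I=I(\ts)$. Let $y$ be the average of the transmitted gradients, and put $\xi=y-m(\ts)$. The argument for \eqref{EqnRes} gives $\|\tth-\ts\|\le4K\|\xi\|$.

Suppose first that $\|\xi\|\le\rho_0/K$. By \eqref{EqnLin}, the map $\theta\mapsto\theta+I^{-1}(m(\theta)-y)$ is $\frac12$-Lipschitz on $V$. It moves $\ts$ by at most $\rho_0$, so it maps $U(2\rho_0)$ into itself and has a fixed point there. The minimum of the surrogate is then zero, and $m(\tth)-m(\ts)=\xi$. Lemma~\ref{LemMean}(iii) with $t=r+4K\|\xi\|$ yields
\begin{equation}\label{EqnBah}
\|\tth-\ts+I^{-1}\xi\|\le C(r+\|\xi\|)\|\xi\|.
\end{equation}
If instead $\|\xi\|>\rho_0/K$, the left side is at most $5K\|\xi\|\le C\|\xi\|^2$. So \eqref{EqnBah} always holds.

Without rounding, $\xi$ is an average of $N$ centered i.i.d.\ vectors. Applying MB and Lemma~\ref{LemMean}(ii) to each coordinate gives
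\[
\E\|\xi\|^4\le d\sum_{a=1}^d\E\xi_a^4\le\frac{Cd^2}{N^2},\qquad\E\|\xi-\nabla\cL_N(\ts)\|^2\le\frac{K^2r^2d}N .
\]
With \eqref{EqnBah}, this proves the first claim.

A coordinate $x$ of a local gradient has $\E x^4\le K^4$, so clipping changes it by at most $K^2N^{-2}$ in $L^2$. Clipping is $1$-Lipschitz, so it increases the central fourth moment by a factor of at most $16$. Rounding changes $x$ by at most $N^{-2}$. The first moment bound above therefore persists, and the second persists up to a constant factor and an additive term $CdN^{-4}$. \qed

\subsection{Proof of Theorem~\ref{ThmLocal}}

\paragraph{Part (a).}
The initial estimator is the classical testing estimator of \citet{LeCam} and \citet{Birge}. We use the following result from these works. For any $P$ and $Q$ there is a test between them, based on $n$ i.i.d.\ observations, with this property: if the sampling law is within Hellinger distance $h(P,Q)/4$ of one of the two, then the test selects the other with probability at most $\exp\{-c\,nh^2(P,Q)\}$. Here $c$ is universal.

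Let $\epsilon=r/(5K^2)$. Take a maximal $\epsilon$-separated subset of the unit ball, and run the test on $Z_1$ for each pair of its points. Let $D(v)$ be the largest distance from $v$ to a point that defeats it, or zero if there is none. Let $\bt$ minimize $D$.

Choose a net point $v_0$ within $\epsilon$ of $\ts$. If $\|v-v_0\|\ge4K^2\epsilon$, then MC and MD give $h(\Pp_{\ts},\Pp_{v_0})\le h(\Pp_v,\Pp_{v_0})/4$. At most $2^{(l+3)d}$ net points satisfy $2^l\epsilon\le\|v-v_0\|<2^{l+1}\epsilon$. Hence, when $nr^2\ge Cd$,
\[
\Pp\{D(v_0)\ge4K^2\epsilon\}\le\sum_{l\ge0}2^{(l+3)d}\exp(-cn4^l\epsilon^2/K^2)\le e^{-c'nr^2}.
\]
If $\bt\ne v_0$, one of these two points defeats the other, so $\|\bt-v_0\|\le\max\{D(\bt),D(v_0)\}=D(v_0)$. Outside the event above we conclude that $\|\bt-\ts\|\le5K^2\epsilon=r$.

Now condition on $Z_1$ and apply Theorem~\ref{ThmRisk} to the other $N-n$ observations. The linear term has second moment $\tr I(\ts)^{-1}/(N-n)$. Since $\tr I(\ts)^{-1}\ge d/K$ and $d/(N-n)\le r^2$, Minkowski's inequality gives the claim.

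\paragraph{Part (b).}
Let $\theta_1,\dots,\theta_J$ be a maximal $\frac12$-separated subset of the unit ball. A volume comparison gives $J\ge2^d$. Fix a smooth function $\phi$ with $\phi(0)=1$ that vanishes on $[1/25,\infty)$. The functions $\chi_v(\theta)=\phi(\|\theta-\theta_v\|^2)$ have disjoint supports. Define
\[
F(\theta)=\theta-\sum_v\chi_v(\theta)\theta_v,\qquad\Phi(\theta)=\big(F(\theta),\chi_1(\theta),\dots,\chi_J(\theta)\big)\in\R^{d+J}.
\]
The first three derivatives of $\Phi$ are universally bounded. We have $\theta=F(\theta)+\sum_v\chi_v(\theta)\theta_v$, and at most two of the differences $\chi_v(\theta)-\chi_v(\theta')$ are nonzero. Hence $\|\theta-\theta'\|\le\sqrt3\,\|\Phi(\theta)-\Phi(\theta')\|$, and Lemma~\ref{LemGauss} applies. By construction, $\Phi(\theta_v)=(0,e_v)$.

Let $\E_0$ denote expectation when all observations are $\cN(0,I_{d+J})$. Relative to this law, the likelihood ratio of $Z_j$ under $\theta_v$ is $\Lambda_{jv}=\exp(\sqrt nG_{jv}-n/2)$, where the $G_{jv}$ are independent standard normal variables. Thus $\E_0\Lambda_{jv}^2=e^n$. Put $f_{jv}=\E_0[\Lambda_{jv}\mid\Pi]$. By Lemma~\ref{LemProt}, the likelihood ratio of $\Pi$ under $\theta_v$ is $\Lambda_{1v}\prod_{j\ge2}f_{jv}$.

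Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $\E_0e^{s(1-\Lambda_{jv})}\le\exp(s^2e^n/2)$ for all $s\ge0$. Let $\mathsf D$ be the Kullback--Leibler divergence of the conditional law of $G_{jv}$ given $\Pi$ from its marginal. The Donsker--Varadhan inequality gives $s(1-f_{jv})\le\mathsf D+s^2e^n/2$. Optimizing over $s$ and taking expectations,
\[
\E_0(1-f_{jv})_+^2\le2e^n\,\MI(G_{jv};\Pi).
\]
By independence and Lemma~\ref{LemProt}, $\sum_v\MI(G_{jv};\Pi)\le\MI(Z_j;\Pi)\le B\log2$ for $j\geq2$.

The events $A_v=\{\|\ct-\theta_v\|<1/4\}$ are disjoint. Both $\Lambda_{1v}$ and $\Lambda_{1v}\prod_{j\ge2}f_{jv}$ are probability densities, and $(1-\prod_jf_{jv})_+\le\sum_j(1-f_{jv})_+$. Therefore
\[
\Pp_{\theta_v}(A_v)\le\E_0[\Lambda_{1v}\mathbf 1_{A_v}]+\sum_{j\ge2}\E_0[\Lambda_{1v}(1-f_{jv})_+].
\]
Applying Cauchy--Schwarz to each term and averaging over $v$ gives
\[
\frac1J\sum_v\Pp_{\theta_v}(A_v)\le\frac{e^{n/2}+(k-1)e^n\sqrt{2B\log2}}{\sqrt J}\le2kB\,e^n2^{-d/2}\le2e^{-d/10}.
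\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{ThmBits}}

Constants in this proof may depend on all the fixed parameters. Let $H=I(\bt)$. By Lemma~\ref{LemMean}(i), $(1-Cr)H\preceq I(\theta)\preceq(1+Cr)H$ on $\Bb(\bt,r)$. Since $r\to0$, we may replace $I(\theta)$ by $H$ in the loss.

\paragraph{Lower bound.}
We use Theorem 1 of \citet{Bonis}. It states that if $\xi_1,\dots,\xi_n$ are i.i.d.\ centered vectors in $\R^d$ with identity covariance and finite fourth moments, then the quadratic Wasserstein distance between $n^{-1/2}\sum_i\xi_i$ and $\cN(0,I_d)$ is at most
\[
14\,d^{1/4}\,\big\|\E[\xi_1\xi_1^T\|\xi_1\|^2]\big\|_F^{1/2}\,n^{-1/2}.
\]
Fix $\theta$, and let $Y_j=-\sqrt n\,I(\theta)^{-1/2}\nabla\cL_j(\theta)$. For its summands, MB bounds the operator norm of $\E[\xi_1\xi_1^T\|\xi_1\|^2]$ by $Cd$, and hence the Frobenius norm by $Cd^{3/2}$. We can therefore generate $G_j\sim\cN(0,I_d)$ from $Y_j$ and independent randomness so that $\E\|Y_j-G_j\|^2\le Cd^2/n=o(d)$. For $j\ge2$, data processing and Lemma~\ref{LemProt} give
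\[
\E_\theta\|\E_\theta[Y_j\mid\Pi]\|^2\le\big(\sqrt{d(1-4^{-b})}+o(\sqrt d)\big)^2 .
\]
For $j=1$ the left side equals $d$. By conditional independence, the vectors $\E_\theta[Y_j\mid\Pi]$ are uncorrelated. Thus the score $S=-N\nabla\cL_N(\theta)$ satisfies, uniformly in $\theta$,
\begin{equation}\label{EqnFisher}
\E_\theta\|H^{-1/2}\E_\theta[S\mid\Pi]\|^2\le(1+o(1))\,Nd\,(1-4^{-b}).
\end{equation}

We finish with the van Trees argument. By projection we may assume that $\ct\in\Bb(\bt,r)$. Let $\ell=r/\sqrt d$. Draw $\theta$ from the density $w$ under which the coordinates of $\theta-\bt$ are independent with density $\ell^{-1}\cos^2(\pi x/2\ell)$ on $[-\ell,\ell]$. Then $\E\|\nabla\log w\|^2=\pi^2nd/\kappa^2=o(Nd)$. Integration by parts in $\theta$ gives
\[
d=\E\langle\ct-\theta,\,S+\nabla\log w\rangle=\E\big\langle\ct-\theta,\ \E[S\mid\theta,\Pi]+\nabla\log w\big\rangle .
\]
Cauchy--Schwarz and \eqref{EqnFisher} now yield $\E\|H^{1/2}(\ct-\theta)\|^2\ge(1-o(1))\,d/\{N(1-4^{-b})\}$.

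\paragraph{Upper bound.}
We need a quantizer whose decoder can use side information. It is constructed in Appendix~\ref{AppQuant}.

\begin{lemma}\label{LemQuant}
Fix $b,s,R>0$ with $R^2>s^2/(1-4^{-b})$. For all large $d$ there is an encoder of $x\in\R^d$ into $\lfloor bd\rfloor$ bits, using shared randomness, with the following property. From the bits, the randomness and any $a\in\R^d$, a decoder computes $Q_a(x)\in\Bb(a,R\sqrt d)$. Its bias $e_a(x)=\E Q_a(x)-x$ satisfies, for all unit vectors $u$,
\[
|\langle u,e_a(x)\rangle|\le e^{-cd}+(1+R/s)\,|\langle u,x-a\rangle|\,\mathbf 1\{\|x-a\|>s\sqrt d\}.
\]
\end{lemma}

Use the parameter $t=\sqrt nH^{1/2}(\theta-\bt)$, which ranges over an ellipsoid $\cT\subset\Bb(0,C_1\sqrt d)$. The normalized loss becomes $(k/d)\|\check t-t\|^2$. Machine $j$ encodes $X_j=-\sqrt nH^{-1/2}\nabla\cL_j(\bt)$, and we write $\mu(t)=\E_tX_j$. By Lemma~\ref{LemMean}(iii), the map $\mu(t)-t$ is $Cr$-Lipschitz on $\cT$, and it vanishes at $0$.

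The vector $X_j-\mu(t)$ is a normalized sum of $n$ centered i.i.d.\ vectors $\xi_i$, with covariance $\Omega$, say. By MB, Lemma~\ref{LemMean}(ii) and the information identity,
\begin{gather*}
\E_t\langle u,X_j-\mu(t)\rangle^4\le C,\qquad\E_t\|X_j-\mu(t)\|^2\le(1+Cr)d,\\
\Var_t\|X_j-\mu(t)\|^2\le n^{-1}\E\|\xi_1\|^4+2\tr\Omega^2\le Cd .
\end{gather*}
Suppose that $s>1$ and $\|\mu(t)-a\|\le\epsilon\sqrt d$, where $\epsilon\le(s-1)/2$. Chebyshev's inequality gives $\Pp_t(\|X_j-a\|>s\sqrt d)\le C/d$. Split $X_j-a$ into $X_j-\mu(t)$ and $\mu(t)-a$. Lemma~\ref{LemQuant} and Cauchy--Schwarz then give
\begin{equation}\label{EqnBias}
\sup_{\|u\|=1}\E_t\langle u,e_a(X_j)\rangle^2\le C(d^{-1/2}+\epsilon^2).
\end{equation}

Divide machines $2,\dots,k$ into groups of sizes $k_1=\lceil\sqrt k\rceil$ and $k_2=k-1-k_1$. All machines transmit at the same time, using independent copies of the shared randomness. Let $t^\ast$ be the true parameter.

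The first group uses Lemma~\ref{LemQuant} with $s=2C_1+3$ and any admissible $R$, and it is decoded with side information $0$. By \eqref{EqnBias}, the decoded vectors have mean within $C$ of $\mu(t^\ast)$. They are independent and have norm at most $C\sqrt d$. By the bounded differences inequality, their average is within $k^{-1/8}\sqrt d$ of its mean, except with probability $\exp(-ck^{1/4})$. Let $a$ be the projection of this average onto $\cT$, and set
\[
\varepsilon=C(r+d^{-1/2}+k^{-1/8}),\qquad W=\cT\cap\Bb(a,\varepsilon\sqrt d).
\]
Then $\varepsilon\to0$ and $\Pp(t^\ast\notin W)\le\exp(-ck^{1/4})$.

The second group uses any fixed $s>1$ and admissible $R$, and it is decoded with side information $a$. Condition on $a$. Let $\overline Q$ be the average of the decoded vectors, and define the mean map
\[
F(t)=\E_tQ_a(X_j)=\mu(t)+\E_te_a(X_j).
\]
For $t\in W$, the bound \eqref{EqnBias} holds with $\epsilon=O(\varepsilon)$. Also $h(\Pp_\theta^{\otimes n},\Pp_{\theta'}^{\otimes n})\le\sqrt nK\|\theta-\theta'\|\le C\|t-t'\|$. By \eqref{EqnHell}, the map $F(t)-t$ is therefore $\eta$-Lipschitz on $W$, for a deterministic sequence $\eta\to0$.

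Let $\check t$ be the fixed point of the contraction $t\mapsto\mathrm{proj}_W(\overline Q-F(t)+t)$. If $t^\ast\in W$, then $\|\check t-t^\ast\|\le\|\overline Q-F(t^\ast)\|+\eta\|\check t-t^\ast\|$. The decoded vectors are conditionally i.i.d.\ and lie in $\Bb(a,R\sqrt d)$, so $\E[\|\overline Q-F(t^\ast)\|^2\mid a]\le R^2d/k_2$. Hence, uniformly in $t^\ast$,
\[
\frac kd\,\E\|\check t-t^\ast\|^2\le\frac{kR^2}{k_2(1-\eta)^2}+4C_1^2\,k\exp(-ck^{1/4})\longrightarrow R^2 .
\]
Letting $s\downarrow1$ and $R^2\downarrow1/(1-4^{-b})$ along a diagonal sequence completes the proof. \qed

\section{Proofs of auxiliary results}

\subsection{Proof of Lemma~\ref{LemMean}}\label{AppMean}

The first bound in (i) is \eqref{EqnHell} applied to $\langle u,\nabla^2\cL(\vartheta;\cdot)v\rangle$. The second follows by adding the Lipschitz bound in MB. Part (ii) follows by integrating the Hessian along a segment and using Minkowski's inequality.

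For (iii), the identities $\E_\theta g_\theta=\E_{\theta'}g_{\theta'}=0$ give
\[
m_\vartheta(\theta)-m_\vartheta(\theta')=(\E_\theta-\E_{\theta'})(g_\vartheta-g_\theta)-\E_{\theta'}(g_\theta-g_{\theta'}).
\]
By \eqref{EqnHell} and (ii), the first term has norm at most $2K^2\|\vartheta-\theta\|\,\|\theta-\theta'\|\le4K^2t\|\theta-\theta'\|$. By MB, the vector $\E_{\theta'}(g_\theta-g_{\theta'})$ differs from $I(\theta')(\theta-\theta')$ by at most $K\|\theta-\theta'\|^2/2\le Kt\|\theta-\theta'\|$. By (i), $\|I(\theta')-I(\theta^\circ)\|\le3K^2t$. Adding the three bounds proves the claim. \qed

\subsection{Proof of Lemma~\ref{LemMom}}\label{AppMom}

The gradient is handled by Rosenthal's inequality in each coordinate. For the Hessian, fix an entry $(a,b)$ and consider the functions $\partial_a\partial_b\cL(\vartheta;\cdot)-\partial_a\partial_b\cL^\ast(\ts)$, for $\vartheta\in U(\rho)$. They are $M(z)$-Lipschitz in $\vartheta$, and they have the envelope $F=\|\nabla^2\cL(\ts;\cdot)-\nabla^2\cL^\ast(\ts)\|+\rho M$, which lies in $L^{16}$.

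We apply three results of \citet{VW}. By their Theorem 2.7.11, the $L^2$ bracketing numbers at scale $\epsilon\|F\|_{L^2}$ are at most $(C/\epsilon)^d$ for $\epsilon\le1$. By their Theorem 2.14.2, the supremum $S_q$ of the normalized empirical process then satisfies $\E S_q\le C'\|F\|_{L^2}$. By their Theorem 2.14.5, $\|S_q\|_{L^{16}}\le C(\E S_q+q^{-1/2+1/16}\|F\|_{L^{16}})$. Thus $\|S_q\|_{L^{16}}\le C'$. Dividing by $\sqrt q$ and summing over the $d^2$ entries proves the lemma. \qed

\subsection{Proof of Lemma~\ref{LemGauss}}\label{AppGauss}

Up to a constant, $\cL(\vartheta;z)=\frac12\|z-\Phi(\vartheta)\|^2$. With all derivatives taken at $\vartheta$,
\begin{align*}
\langle u,g_\vartheta(z)\rangle&=\langle D\Phi[u],\Phi(\vartheta)-z\rangle,\\
\langle u,\nabla^2\cL(\vartheta;z)v\rangle&=\langle D\Phi[u],D\Phi[v]\rangle+\langle D^2\Phi[u,v],\Phi(\vartheta)-z\rangle .
\end{align*}
Since $\|\Phi(\vartheta)-\Phi(\theta)\|\le4\kappa$, both are Gaussian under $\Pp_\theta$ with mean and variance bounded in terms of $\kappa$. The mean of the second is Lipschitz in $\vartheta$, with a constant depending only on $\kappa$. This proves MB. At $\vartheta=\theta$ we get $\E_\theta g_\theta=0$ and $I(\theta)=D\Phi^TD\Phi=\E_\theta[g_\theta g_\theta^T]\succeq\kappa^{-2}I_d$, which gives MA and the information identity. Assumptions MC and MD follow from $h^2(\Pp_\theta,\Pp_{\theta'})=2\{1-\exp(-\|\Phi(\theta)-\Phi(\theta')\|^2/8)\}$. \qed

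\subsection{Proof of Lemma~\ref{LemProt}}\label{AppProt}

These facts are standard. For fixed $(\omega,Z_1)$, the inputs $(Z_2,\dots,Z_k)$ that produce a given string of bits form a product set. This gives conditional independence. Given $\omega$ and the other inputs $Z_{-j}$, the transcript takes at most $2^B$ values. Hence $\MI(Z_j;\Pi)\le\MI(Z_j;\Pi\mid\omega,Z_{-j})\le B\log2$. Finally, the Gaussian rate-distortion bound gives $\E\|G-\E[G\mid Y]\|^2\ge q\exp\{-2\,\MI(G;Y)/q\}$. Subtracting this from $\E\|G\|^2=q$ proves \eqref{EqnRD}. \qed

\subsection{Proof of Lemma~\ref{LemQuant}}\label{AppQuant}

Choose $\tau>2^{-b}R$ with $s^2+\tau^2<R^2$, which is possible by hypothesis. The shared randomness is a unit-intensity Poisson process on $\R^d\times[0,\infty)$. We call the last coordinate time, and we give each point an independent uniform label of $B=\lfloor bd\rfloor$ bits. The encoder finds the earliest point whose position $Y$ lies in $\Bb(x,\tau\sqrt d)$, and sends its label. The decoder returns the position $Q_a(x)$ of the earliest point in $\Bb(a,R\sqrt d)$ that carries this label. The position $Y$ is uniform on the encoder's ball, so $\E Y=x$.

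Suppose first that $\|x-a\|\le s\sqrt d$. Then $\|Y-a\|>R\sqrt d$ requires $2\langle Y-x,x-a\rangle>(R^2-s^2-\tau^2)d$. A cap of the unit ball at distance $z$ from the center has relative volume at most $(1-z^2)^{d/2}$, so this event has probability at most $e^{-cd}$.

If $Y\in\Bb(a,R\sqrt d)$, the decoder returns $Y$ unless an earlier point in that ball has the same label. Given the selected point and its time $T$, the earlier points form a unit-intensity Poisson process outside the encoder's ball. Since $\E T$ is the reciprocal of the volume of the encoder's ball, the expected number of competing points is at most $2^{-B}(R/\tau)^d\le2e^{-cd}$. Also $\|Q_a(x)-Y\|\le(R+s+\tau)\sqrt d$ always. Hence $\|e_a(x)\|\le e^{-c'd}$ for large $d$.

Now suppose that $\|x-a\|>s\sqrt d$. The law of $Q_a(x)$ is invariant under all isometries that fix both $a$ and $x$. Therefore $\E Q_a(x)-a=\alpha(x-a)$ for a scalar $\alpha$. Since $\|Q_a(x)-a\|\le R\sqrt d$, we have $|\alpha|\le R/s$. Thus $e_a(x)=(\alpha-1)(x-a)$, which gives the stated bound. \qed

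\end{document}
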